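# Bounded Drift Is Equivalent to Logarithmically Many I.I.D. Batches, with Tight Bounds on the Number of Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most methods for time-changing data keep windows of recent examples and pass them to a procedure designed for i.i.d. samples. We determine how much this can lose. We assume independent examples whose distribution moves by at most a known amount $\Delta$ per step in total variation. The task is an arbitrary decision about the current distribution, with cost in $[0,1]$, and performance is minimax expected cost.

For every such task and every integer $M\ge1$, the drifting stream is equivalent to $O(M\log(2M/\Delta))$ i.i.d. batches of geometrically growing sizes. The reduction works in both directions. It changes the drift rate by a factor of at most $1+M^{-2}$, and the cost by at most $\Delta$ times a polynomial in $M$ and $\log(1/\Delta)$.

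We then find how many windows are needed when the order inside a window is ignored. For fixed $K$, whatever can be done at rate $\Delta$ can be done, up to a small constant in cost, with $K$ windows at a rate of order $\Delta^{1+1/(2K)}$. Over all tasks this exponent is optimal, even for polynomially bounded window lengths chosen from the data. To lose only a factor $1+\epsilon$ in the rate, $\Theta(\epsilon^{-1/2}\log(1/\Delta))$ fixed windows are necessary and sufficient as $\Delta\to0$.

**Keywords:** Data Streams, Distribution Drift, Sliding Windows, Minimax Risk, Reductions

## 1 Introduction

A sliding window makes two simplifications. It forgets the order of the examples it contains, and it lets the learner treat them as identically distributed. Under gradual change, both need justification. The usual one is a separate analysis for each learning problem, showing that a well-chosen window has the optimal error up to constants.

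Bifet and Gavaldà [4] proposed adaptive windows as a service for arbitrary client algorithms, and proved guarantees for the mean of a bounded sequence. Two of their experimental findings go beyond those guarantees. First, giving every statistic of a learner its own window worked better than using one window for the whole model. Second, little was lost by keeping only $O(M\log W)$ cut points in a window of length $W$, with ages growing by a ratio of about $1+1/M$.

These findings raise questions about all clients at once. Can every problem under drift be solved optimally by reasoning about a few i.i.d. samples? How much can a single window lose? How many windows make the loss negligible?

We answer these questions for independent examples, a known bound $\Delta$ on the total variation drift per step, and bounded costs.

1. **Equivalence** (Theorem 3.3). The minimax cost under drift equals the minimax cost given $O(M\log(2M/\Delta))$ i.i.d. batches, up to a factor $1+M^{-2}$ in $\Delta$ and an additive term nearly linear in $\Delta$. If $M$ grows slowly, the two models have the same rates $\Delta^p$, $0<p<1$, with the same leading constants.

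2. **A few windows** (Theorem 4.1). In the worst case over problems, $K$ unordered windows reduce the tolerable drift rate from $\Delta$ to order $\Delta^{1+1/(2K)}$. For one window this is $\Delta^{3/2}$. Choosing polynomially bounded lengths from the data gains at most a logarithmic factor on our hard problem, which is solved by giving each of its statistics a separate window.

3. **Many windows** (Theorem 4.2). For fixed small $\epsilon$ and $\Delta\to0$, the number of fixed windows needed to lose only a factor $1+\epsilon$ on every problem is $\Theta(\epsilon^{-1/2}\log(1/\Delta))$.

The upper bounds are transformations of the data that never look at the cost function. They apply equally to classification, clustering, testing and estimation.

## 2 Comparison with Previous Work

Learning under bounded drift goes back to Bartlett [2] and Helmbold and Long [12]. For classes of VC dimension $d$, the optimal agnostic excess error has order $(d\Delta)^{1/3}$ [3, 15]. Mohri and Muñoz Medina [17] replaced total variation by a discrepancy, and Mazzetto and Upfal [16] removed the need to know the drift. These analyses rely on uniform convergence over a function class. They do not address tasks without that structure, or whether windows suffice for every task.

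Han, Huang and Wang [10] select among given models when each period supplies an i.i.d. batch. Baby et al. [1] give a black-box method that combines learners started at different times. Our batch model is a case of learning from several sources at known distances, as studied by Crammer, Kearns and Wortman [7]. We show that one such model, with logarithmically many sources, has the same minimax cost as gradual drift.

Geometric buckets come from Datar et al. [8], and Cohen and Strauss [6] used them for time-decayed sums. There the buckets approximate a given aggregate. Here they must preserve the optimal cost of an arbitrary decision.

Garg et al. [9] showed that arbitrary heterogeneous samples, one per distribution, can be far less useful than i.i.d. samples from their average. The closest positive result is that of Han and Niles-Weed [11] on shuffled samples, which we use in Sections 4–6. For a window of length $n$ it gives distance $O(n\Delta)$ from an i.i.d. sample. This does not vanish at length $1/\Delta$, which a general equivalence must reach. Our sampler uses the order of the examples and has error $n\Delta^2$ up to logarithms.

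Comparing models by mutual simulation is the approach of Le Cam [14]; see [5] for fixed versus random design in Gaussian regression. Our simulations preserve the current distribution but alter its history, so they compare minimax costs and do not bound the Le Cam distance for a fixed history. The second-order expansion in Appendix A is of a kind familiar from Poisson and multinomial approximation [13, 18].

## 3 Converting between Streams and Batches

### 3.1 Setting

Let $\mathcal P$ be a convex set of distributions on a standard Borel space, for example the set of all distributions. Write $d$ for total variation distance. A *problem* consists of $\mathcal P$, a set of actions, and a cost in $[0,1]$ for each distribution and action. Algorithms may be randomized, and all maps are assumed measurable.

**Streams.** We index examples by age. A *stream of rate $\Delta$* consists of independent examples $x_u\sim D_u$, $u\ge1$, where $D_0,D_1,\ldots\in\mathcal P$ and $d(D_u,D_{u+1})\le\Delta$ for all $u\ge0$. An action is charged its cost under the current distribution $D_0$. Let $\mathrm{Track}(\Delta)$ be the infimum, over algorithms that see the whole ordered stream, of the worst-case expected cost.

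**Windows.** A *$K$-window algorithm* has fixed lengths $t_1\le\dots\le t_K$ and sees only the multisets $\{x_1,\ldots,x_{t_j}\}$. Equivalently, it sees the multisets between consecutive cut points. Let $\mathrm{Win}_K(\Delta)$ be the minimax cost of such algorithms, with the best choice of lengths.

**Batches.** Fix real numbers $b_1,\ldots,b_{K+1}\ge1$, the last of which is auxiliary. Put

$$g_1=\frac{b_1}{2},\qquad g_i=\frac{b_{i-1}+b_i}{2}\quad(i\ge2),\qquad W=\sum_{i\le K}b_i,\qquad W^+=W+b_{K+1}.$$

A *batch instance of rate $\Delta$* consists of $G_0,\ldots,G_K\in\mathcal P$ with $d(G_{i-1},G_i)\le\Delta g_i$. The algorithm receives $K$ independent samples, the $i$th consisting of $\lceil b_i\rceil$ i.i.d. draws from $G_i$. It is charged its cost under $G_0$. Let $\mathrm{Batch}_b(\Delta)$ be the minimax cost. If the batches are laid end to end, $g_i$ is the distance between consecutive midpoints.

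All three minimax costs are nondecreasing in $\Delta$.

### 3.2 First algorithm: `EXTRACT`

Shuffling a long window does not make it i.i.d. For instance, if a Bernoulli parameter rises linearly from 0 to 1 over $n$ steps, the number of ones has variance about $n/6$. An i.i.d. sample from the average has variance $n/4$.

`EXTRACT` restores the missing fluctuation by choosing at random how many examples to take from each short block. Inside a block, the first-order effect of drift cancels.

```
EXTRACT(γ, h)
1  Cut the ages into K consecutive buckets. The length n_i of
     bucket i is the least multiple of h that is ≥ (1+γ)⌈b_i⌉.
2  for each bucket i
3     Split it into blocks of h consecutive ages.
4     Send each of ⌈b_i⌉ slots to an independent uniform block.
5     If a block receives more than h slots, fail.
6     Fill the slots of each block by sampling its examples
        uniformly without replacement.
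7     Output the slots, in order, as batch i.
```

Figure 1: From a stream to batches. On failure the output is arbitrary.

**Lemma 3.1.** *Let $0<\gamma\le1$, let $h\ge1$ be an integer, and suppose all $b_i\ge4h/\gamma$. For every problem,*

$$\mathrm{Track}(\Delta)\le \mathrm{Batch}_b\big((1+2\gamma)\Delta\big)+3W\big(h^3\Delta^2+e^{-\gamma^2h/6}\big).$$

The proof is in Appendix A.

### 3.3 Second algorithm: `REPLAY`

In the other direction, we simulate a stream that passes through $G_0,G_1,\ldots$ along straight segments. Moving slowly consumes many examples, so the batch sizes determine the speed. For $\kappa\ge1$, call $b$ *$\kappa$-admissible* if, with the convention $b_0=b_1$,

$$b_{i-1}+2b_i+b_{i+1}\le4\kappa\, b_i\qquad(1\le i\le K).$$

For $r>1$, equality holds for

$$b_i=s\,(r^{i-1}+r^{-i}),\qquad \kappa=\frac{(1+r)^2}{4r}=1+\frac{(r-1)^2}{4r}.\tag{3.1}$$

These sizes increase with $i$, and $sr^{i-1}\le b_i\le2sr^{i-1}$. The loss factor $\kappa$ is about $r/4$ for large $r$, and $\kappa-1$ is quadratic in $r-1$ for $r$ near 1. These two regimes give the two laws of Section 4.

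Fix any known $G_*\in\mathcal P$.

```
REPLAY(γ, κ)
1  Put ρ = (1+2γ)κ, ℓ_i = ⌈g_i/ρ⌉ for i ≤ K,
     ℓ_{K+1} = ⌈g_{K+1}/(2ρ)⌉, and N = ℓ_1 + ... + ℓ_{K+1}.
2  Cut the ages 1..N into segments of lengths ℓ_1, ..., ℓ_{K+1}.
3  for each age u ≤ N, say the j-th age of segment i
4     If i = 1, request batch 1. If i = K+1, request batch K.
        Otherwise request batch i with probability j/ℓ_i,
        and batch i−1 with the remaining probability.
5     Let x_u be the next unused example of that batch.
        If there is none, fail.
6     With probability u/N, replace x_u by a draw from G_*.
7  Draw all x_u with u > N from G_*.
```

Figure 2: From batches to a stream. All random choices are independent.

**Lemma 3.2.** *Let $0<\gamma\le1$, and let $b$ be $\kappa$-admissible with all $b_i\ge12/\gamma$. For every problem,*

$$\mathrm{Batch}_b(\Delta)\le\mathrm{Track}\Big((1+2\gamma)\,\kappa\,\big(\Delta+4/W^+\big)\Big)+\frac{\Delta b_1^2}{8\kappa}+\sum_{i\le K}e^{-\gamma^2b_i/6}.$$

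The proof is in Appendix B.

### 3.4 The equivalence

**Theorem 3.3.** *Let $M\ge1$ be an integer, $0<\Delta\le1$, and $L=\ln(2M/\Delta)$. There are $K=O(ML)$ batch sizes, depending only on $M$ and $\Delta$, such that for every problem*

$$\mathrm{Track}\Big(\frac{\Delta}{1+M^{-2}}\Big)-\eta\ \le\ \mathrm{Batch}_b(\Delta)\ \le\ \mathrm{Track}\big((1+M^{-2})\Delta\big)+\eta,$$

*where $\eta=CM^{14}L^3\Delta$ and $C$ is an absolute constant.*

*Proof.* We may assume $\eta<1$. Use (3.1) with

$$r=1+\frac1M,\qquad\gamma=\frac1{8M^2},\qquad h=\lceil12L/\gamma^2\rceil,\qquad s=4h/\gamma.$$

Let $K\ge1$ be least with $W^+\ge16M^2/\Delta$. Geometric growth gives $K=O(ML)$. We also have $W\le16M^2/\Delta$. For $K\ge2$ this follows from minimality. For $K=1$ it follows from $W\le2s=O(M^6L)$ and $\eta<1$, with $C$ large enough.

Since $h=O(M^4L)$ and $e^{-\gamma^2h/6}\le\Delta^2$, the additive terms in both lemmas are $O(M^{14}L^3\Delta)$. Lemma 3.1 at rate $\Delta/(1+M^{-2})$ gives the first inequality.

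Each of $1+2\gamma$, $\kappa$ and $1+4/(W^+\Delta)$ is at most $1+M^{-2}/4$. As $(1+x/4)^3\le1+x$ on $[0,1]$, Lemma 3.2 gives the second inequality. ∎

**Corollary 3.4.** *Let $B(\Delta)$ be the batch cost in Theorem 3.3 with $M=\lceil\ln(2/\Delta)\rceil$, so that there are $O(\log^2(2/\Delta))$ batches. For $0<p<1$ and $A>0$, as $\Delta\to0$,*

$$\mathrm{Track}(\Delta)\sim A\Delta^p\quad\Longleftrightarrow\quad B(\Delta)\sim A\Delta^p.$$

*Proof.* Here $\eta=o(\Delta^p)$, which gives the forward implication. Conversely, for each fixed $\theta\in(0,1)$, the theorem and the monotonicity of $\mathrm{Track}$ give

$$B((1-\theta)\Delta)-o(\Delta^p)\le\mathrm{Track}(\Delta)\le B((1+\theta)\Delta)+o(\Delta^p).$$

Let $\theta\to0$. ∎

## 4 The Number of Windows

Our first lower bound also covers windows chosen from the data. A $K$-window algorithm *with $T$ options* has a list of $T$ tuples of lengths. An arbitrary selector inspects the whole ordered stream and picks one tuple. The decision then depends only on that tuple, its $K$ multisets, and independent randomness. With $T=n^K$, this includes every rule for adapting $K$ window lengths bounded by $n$.

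**Theorem 4.1.** *Fix $K\ge1$.*

1. (Upper bound). *For each $\epsilon\in(0,1)$ there is $\Delta_0>0$ such that, for every problem and all $\Delta\le\Delta_0$,*

$$\mathrm{Win}_K\Big(\tfrac1{12}\,\Delta\,(\epsilon\Delta/400)^{1/(2K)}\Big)\le\mathrm{Track}(\Delta)+\epsilon.$$

2. (Lower bound). *There are $c_K,C_K>0$ with the following property. Whenever $\Delta\ln(2T)\le c_K$, some problem on a finite domain has $\mathrm{Win}_{K+1}(\Delta)\le0.1$, while every $K$-window algorithm with $T$ options has worst-case cost at least $0.9$ at rate*

$$C_K\,\Delta\,\big(\Delta\ln(2T)\big)^{1/(2K)}.$$

**Theorem 4.2.** *Fix $0<\epsilon\le2^{-10}$, and let $\Delta$ be sufficiently small in terms of $\epsilon$.*

1. (Upper bound). *For some $K\le C\epsilon^{-1/2}\ln(1/\Delta)$, with $C$ absolute, every problem satisfies*

$$\mathrm{Win}_K\big(\Delta/(1+\epsilon)\big)\le\mathrm{Track}(\Delta)+o(1).$$

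*The last term tends to zero with $\Delta$, uniformly over problems.*

2. (Lower bound). *There is a problem on a finite domain such that, for all $K\le\epsilon^{-1/2}\ln(1/\Delta)/500$,*

$$\mathrm{Win}_K\big(\Delta/(1+\epsilon)\big)\ge\mathrm{Track}(\Delta)+\epsilon/10.$$

We prove the upper bounds here and the lower bounds in Sections 5 and 6.

### 4.1 Unordered windows as batches

A window algorithm cannot run `EXTRACT`, which needs the order of the examples. We use instead the following theorem of Han and Niles-Weed [11, Theorem 1.2(1)].

Draw one example independently from each of $P_1,\ldots,P_n$ and shuffle them uniformly. Let $\mathbb P$ be the resulting law and $\bar P$ the average of the $P_j$. Then

$$\chi^2(\mathbb P\,\|\,\bar P^{\otimes n})\le10\sum_{l=2}^n\mathsf C^{\,l},\qquad \mathsf C=\sup_\pi\sum_j\pi_j\,\chi^2\Big(P_j\,\Big\|\sum_k\pi_kP_k\Big),$$

where $\pi$ ranges over probability vectors.

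Let $p_j$ be densities with respect to a common measure, and put $v=\int\max_jp_j-1$. Since $\sum_j\pi_jp_j^2\le(\max_jp_j)\sum_j\pi_jp_j$, we have $\mathsf C\le v$. Thus

$$\chi^2(\mathbb P\,\|\,\bar P^{\otimes n})\le20v^2\qquad\text{if }v\le1/2.\tag{4.1}$$

For $n$ consecutive ages of a stream of rate $\delta$ we have $v\le(n-1)\delta$, because $\max_jp_j\le p_1+\sum_j(p_{j+1}-p_j)_+$.

**Lemma 4.3.** *If all $b_i\ge s$, then for every problem*

$$\mathrm{Win}_K(\delta)\le\mathrm{Batch}_b\big((1+2/s)\delta\big)+\delta\Big(10\sum_{i\le K}b_i^2\Big)^{1/2}.$$

*Proof.* We may assume $b_i\delta\le1/2$ for all $i\le K$, since otherwise the last term exceeds 1. Cut the ages into consecutive buckets of lengths $n_i=\lceil b_i\rceil$. Let $G_i$ be the average distribution of bucket $i$, and let $G_0=D_0$. Convexity of $d$ gives

$$d(G_0,G_1)\le\delta\,\frac{n_1+1}2,\qquad d(G_{i-1},G_i)\le\delta\,\frac{n_{i-1}+n_i}2\quad(i\ge2).\tag{4.2}$$

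So the $G_i$ form a batch instance of rate $(1+2/s)\delta$.

Shuffle each bucket and run a batch algorithm. Relative entropy is at most $\chi^2$ and adds over independent buckets. By (4.1) and Pinsker's inequality, the input is within the stated additive term, in total variation, of true batches. ∎

### 4.2 Proofs of the upper bounds

*Proof of Theorem 4.1, part 1.* Put $\theta=\epsilon/400$ and use (3.1) with

$$r=(\theta\Delta)^{-1/(2K)},\qquad s=24r\sqrt{\theta/\Delta}.$$

The rate in the statement is $\delta=\Delta/(12r)$. We have $r/4\le\kappa\le r$, $\ W^+\ge sr^K=24r/\Delta$, and $b_K\le48/\Delta$.

Apply Lemma 4.3, and then Lemma 3.2 at rate $2\delta$ with $\gamma=1$. The resulting stream has rate at most

$$3r\Big(\frac{\Delta}{6r}+\frac{\Delta}{6r}\Big)=\Delta.$$

The term $2\delta b_1^2/(8\kappa)$ is at most $4\delta s^2/r=192\theta$. The additive terms therefore total at most

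$$4\sqrt{10K}/r+192\,\theta+Ke^{-s/6}.$$

This is below $\epsilon$ for small $\Delta$. ∎

*Proof of Theorem 4.2, part 1.* Put

$$\delta=\frac\Delta{1+\epsilon},\quad r=1+\sqrt\epsilon,\quad\gamma=\frac\epsilon8,\quad s=\Delta^{-1/4},\quad U=\frac1{\Delta\sqrt{\ln(1/\Delta)}}.$$

Let $b_i$ be the minimum of $U$ and the size in (3.1). Constant sequences are $\kappa$-admissible, and so is the minimum of two $\kappa$-admissible sequences. Hence $b$ is admissible with $\kappa\le1+\epsilon/4$.

Let $K$ be least with $W^+\ge32/(\epsilon\delta)$. Then $W\le32/(\epsilon\delta)$. There are $O(\epsilon^{-1/2}\ln(1/\Delta))$ sizes below $U$, and $O(\epsilon^{-1}\sqrt{\ln(1/\Delta)})$ equal to $U$. This gives the bound on $K$ for small $\Delta$.

Lemmas 4.3 and 3.2 produce a stream of rate at most

$$(1+\epsilon/4)^2\,(1+2/s+\epsilon/8)\,\delta\le(1+\epsilon/4)^3\delta\le\Delta.$$

The additive terms are at most $\delta\sqrt{10UW}$, $O(\Delta s^2)$ and $Ke^{-\gamma^2s/6}$. All three tend to zero. ∎

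## 5 Example 1: Tables of Different Sizes

This section proves Theorem 4.1, part 2. The learner must maintain $K+1$ tables of labels, each of which needs its own time scale. Here and in Section 6, $\mathcal P$ is the set of all distributions.

### 5.1 The problem

Put $k_0=\lceil96\ln(40T)\rceil$ and $w_0=100\sqrt{k_0\Delta}$. Let $R$ be the largest multiple of 8 with $w_0R^K\le1/8$. If $c_K$ is small enough, then $R\ge8$ and $R\ge\frac12(8w_0)^{-1/K}$. For $0\le i\le K$ put

$$k_i=k_0R^{2i},\qquad w_i=w_0R^i=100\sqrt{k_i\Delta}.$$

Note that $\sum_iw_i\le1/7$.

An example is either a blank or a triple $(i,a,y)$, with table $i$, cell $a\in\{1,\ldots,k_i\}$ and label $y=\pm1$. For a labelling $\sigma=(\sigma_{i,a})$, the distribution $D^\sigma$ gives mass $w_i/k_i$ to each $(i,a,\sigma_{i,a})$ and the remaining mass to the blank.

An action is a labelling. Under $D^\sigma$ it costs 1 if, in some table, more than a quarter of its labels differ from $\sigma$. In every other case the cost is 0.

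### 5.2 One window per table succeeds

For table $i$, use the newest $s_i=\lceil16k_i/w_i\rceil\le17k_i/w_i$ examples. Label each cell by any example that falls in it, and arbitrarily if there is none.

Suppose $D_0=D^\sigma$. Independently for each $u$, couple $x_u$ to a clean draw from $D^\sigma$ so that they differ with probability at most $u\Delta$.

While more than $k_i/8$ cells are unseen, a clean draw finds a new one with probability at least $w_i/8$. So the probability that more than $k_i/8$ cells remain unseen is at most

$$\Pr[\mathrm{Bin}(s_i,w_i/8)<k_i]\le e^{-k_i/4}.$$

The expected number of examples that differ from their clean draws is at most $s_i^2\Delta\le k_i/32$. This number exceeds $k_i/16$ with probability at most $e^{-k_i/96}$. Each such example spoils at most two cells.

Outside these two events, at most $k_i/4$ labels are wrong. Therefore

$$\mathrm{Win}_{K+1}(\Delta)\le\sum_i2e^{-k_i/96}\le4e^{-k_0/96}\le0.1.$$

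### 5.3 Any $K$ windows fail

**The stream.** Put $A_0=\lfloor k_0/(32w_0)\rfloor\ge k_0/(64w_0)$, $\ A_i=A_0R^i$ and $q_i=A_{i+1}/8$. Let $\phi_i(0)=1$. Writing $q=q_i$, let $\phi_i(1),\phi_i(2),\ldots$ take the following values in order:

- the value $1$, repeated $A_i$ times;
- each of $\frac{q-1}q,\ldots,\frac1q$ twice;
- the values $0,-\frac1q,\ldots,-\frac{q-1}q$;
- the value $-1$, repeated $A_i$ times;
- the values $-\frac{q-1}q,\ldots,-\frac1q$, and then $0$ forever.

Since $2A_i+4q_i\le A_{i+1}$, the function $\phi_i$ vanishes beyond age $A_{i+1}$. It sums to zero over

$$F_i=\{u:\ A_i<u\le A_{i+1},\ \phi_i(u)\ne-1\}.$$

Choose $\sigma$ uniformly at random and set

$$D_u(i,a,y)=\frac{w_i}{k_i}\cdot\frac{1+\phi_i(u)\,y\,\sigma_{i,a}}2,$$

with the remaining mass on the blank. Then $D_0=D^\sigma$. The rate of this stream is at most

$$\sum_i\frac{w_i}{2q_i}=\frac{4(K+1)w_0}{A_0R}\le\frac{256\cdot10^4\,(K+1)\,\Delta}{R}\le C_K\Delta\big(\Delta\ln(2T)\big)^{1/(2K)}.$$

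**One option.** Fix a tuple of $K$ lengths and its decision rule. One of the $K+1$ open intervals $(A_i,A_{i+1})$ contains no cut point. For this $i$, the windows are determined by the multiset of examples with ages in $F_i$, together with all the other examples.

Consider a modified law in which the examples at ages in $F_i$ are i.i.d. from their average distribution. That average does not depend on the labels of table $i$. These labels now affect only the examples from table $i$ at the $2A_i$ ages where $|\phi_i|=1$.

The expected number of such examples is $2A_iw_i\le k_i/16$. So more than $k_i/8$ labels are revealed with probability at most $e^{-k_i/48}$. Otherwise at least $7k_i/8$ labels remain independent fair signs given the data. By Hoeffding's inequality, the rule then makes at most $k_i/4$ errors with probability at most $e^{-9k_i/128}$. Under the modified law it therefore succeeds with probability at most $2e^{-k_i/48}$.

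For each $\sigma$, the quantity $v$ in (4.1) is at most $\sum_jw_j\le1/7$. Hence, after shuffling the ages in $F_i$, the $\chi^2$ divergence of the true joint law of $\sigma$ and the data from the modified one is below 1. By Cauchy–Schwarz, the true success probability is at most

$$\sqrt{2\cdot2e^{-k_i/48}}\le2e^{-k_0/96}.$$

**All options.** The stream does not depend on the option. However the selector chooses, it succeeds only if one of the $T$ rules succeeds. This has probability at most $2Te^{-k_0/96}\le0.1$. Some $\sigma$ therefore forces expected cost at least $0.9$. ∎

## 6 Example 2: Rare Events

This section proves Theorem 4.2, part 2. The task is to decide which of two rare outcomes is currently more likely. All $o(1)$ terms refer to $\Delta\to0$ with $\epsilon$ fixed, and $\Phi$ is the standard normal distribution function.

### 6.1 The problem and a weighted test

Let $\mathcal S$ be the set of powers of two in $[\Delta^{-0.55},\Delta^{-0.6}]$. For $S\in\mathcal S$ put

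$$V=\sum_{u=1}^S(S-u)^2,\qquad p=4\Delta^2V,\qquad\mu=2S\Delta.$$

Uniformly in $S$, we have $V\sim S^3/3$, $\ p\to0$, $\ \mu/p\to0$ and $pS\to\infty$.

Examples are pairs in $\mathcal S\times\{-1,0,1\}$. Under $D^{S,\sigma}$, where $\sigma=\pm1$, the first coordinate is $S$. The second coordinate $y$ equals $\pm1$ with probabilities $(p\pm\sigma\mu)/2$, and is 0 otherwise. An action is a sign. It costs 1 if the current distribution is some $D^{S,\sigma}$ and the sign differs from $\sigma$. Otherwise it costs 0.

An unrestricted algorithm reads $S$ from $x_1$, which is wrong with probability at most $\Delta$. It outputs the sign of

$$Z=\sum_{u\le S}(S-u)y_u.$$

On every stream of rate $\Delta$ starting at $D^{S,\sigma}$, and for $u\le S$, we have $\sigma\,\mathbb Ey_u\ge2\Delta(S-u)$ and $\operatorname{Var}y_u=(1+o(1))p$. Thus $\sigma\,\mathbb EZ\ge2\Delta V=\sqrt{pV}$ and $\operatorname{Var}Z=(1+o(1))pV$. The Berry–Esseen error is $O((pS)^{-1/2})$, so

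$$\mathrm{Track}(\Delta)\le\Phi(-1)+o(1).\tag{6.1}$$

### 6.2 The loss from windows

For small $\Delta$ we have $|\mathcal S|\ge0.07\ln(1/\Delta)$, and the ranges $(S/2,S]$ are disjoint. Given the $K$ cut points, some such range is therefore divided into

$$J\le1+K/|\mathcal S|\le\frac1{16\sqrt\epsilon}$$

runs of consecutive ages. Fix this $S$ and choose $\sigma$ uniformly. At age $u$ use $D^{S,\sigma}$ with $\mu$ replaced by

$$\mu_u=\Big(\mu-\frac{2u\Delta}{1+\epsilon}\Big)_+.$$

This stream has rate $\Delta/(1+\epsilon)$, and $\sum_{u\ge1}\mu_u^2=(1+\epsilon+o(1))p$.

Give the algorithm the multiset of each run and every other example individually. By (4.1), replacing each run with an i.i.d. sample from its average changes the error probability by $O(JS\Delta)=o(1)$. The examples are then independent with means $\sigma\nu_u$, where $\nu$ is obtained by averaging $\mu_u$ within each run.

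On $(S/2,S]$ the sequence $\mu_u$ is linear, with slope at least $\Delta$ in absolute value. Averaging over a run of length $f$ thus lowers the sum of squares by at least $\Delta^2(f^3-f)/12$. The run lengths sum to $S/2$, so their cubes sum to at least $S^3/(8J^2)$. Consequently

$$\Lambda:=\frac1p\sum_u\nu_u^2\le1+\epsilon-\frac1{128J^2}+o(1)\le1-\epsilon+o(1).$$

The untouched ages $u\le S/2$ give $\Lambda\ge1/2$ for small $\Delta$.

The Bayes test uses the sign of

$$\sum_uy_u\ln\frac{p+\nu_u}{p-\nu_u}.$$

Its weights are $(2+o(1))\nu_u/p$ and tend to zero uniformly. The sum has mean $(2+o(1))\sigma\Lambda$ and variance $(4+o(1))\Lambda$. By the Berry–Esseen theorem, its error probability is $\Phi(-\sqrt\Lambda)+o(1)$. Hence

$$\mathrm{Win}_K\big(\Delta/(1+\epsilon)\big)\ge\Phi(-\sqrt{1-\epsilon})-o(1)\ge\Phi(-1)+0.12\,\epsilon-o(1).$$

Together with (6.1), this proves the claim. ∎

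## 7 Time and Memory Requirements

`EXTRACT` and `REPLAY` use $O(1)$ random choices and operations per example read or written. Neither inspects the examples or the cost function. Theorem 3.3 therefore transfers efficient algorithms in both directions, provided that one member of $\mathcal P$ can be sampled efficiently.

Theorems 4.1 and 4.2 measure how much of the order of the data a decision needs. On a finite domain, the input to a $K$-window algorithm is $K$ vectors of counts. We do not bound the memory needed to maintain these counts as the windows slide.

## 8 Conclusions

For independent examples with a known bound on total variation drift, every decision problem with bounded cost is equivalent, in the sense of Theorem 3.3, to a problem about logarithmically many i.i.d. batches. Upper bounds, lower bounds and leading constants can be established in either model.

The bounds on the number of windows give precise counterparts to the two findings of [4]. A separate window for each statistic can tolerate polynomially faster drift than one unordered window, even an adaptive one of polynomially bounded length. Smoothly growing buckets of ratio $1+1/M$ lose only a factor $1+O(M^{-2})$ in the drift rate, and the resulting number of fixed windows is optimal in order.

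The results have limits. The hard problems depend on $\Delta$, and particular problems may need only one window. The lower bound of Theorem 4.2 concerns fixed lengths only. We have not optimized the additive error in Theorem 3.3, and we do not treat an unknown drift rate or drift that reacts to past examples.

## A Appendix: Proof of Lemma 3.1

We use the following form of the Chernoff bound. If $Y$ is a sum of independent indicators with $\mathbb EY\le z/(1+\gamma)$ and $0<\gamma\le1$, then

$$\Pr[Y>z]\le e^{-\gamma^2z/6}.\tag{A.1}$$

**The batch instance.** Let $G_0=D_0$, and let $G_i$ be the average distribution of bucket $i$. These belong to $\mathcal P$ by convexity. Since $\gamma b_i\ge4h$,

$$n_i+1\le(1+\gamma)b_i+h+3\le(1+2\gamma)b_i.$$

The bounds (4.2) hold for any bucket lengths, so the $G_i$ form a batch instance of rate $(1+2\gamma)\Delta$. Also $\sum_in_i\le3W$.

**An ideal sampler.** Assign slots to blocks as in `EXTRACT`, but fill each slot with a fresh draw from the average distribution of its block. The blocks are chosen independently and uniformly, so this produces exactly independent i.i.d. batches from the $G_i$.

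A block receives at most $h/(1+\gamma)$ slots in expectation. By (A.1), `EXTRACT` fails with probability at most $3We^{-\gamma^2h/6}$. Condition on an assignment for which it does not fail. In both samplers, different blocks are now independent.

**One block.** Consider a block with average distribution $H$ and $k\le h$ slots. The ideal law of these slots is $H^{\otimes k}$. Their real law is $\mathbb E[F_1\otimes\cdots\otimes F_k]$, where $F_a=D_{J_a}$ and $(J_1,\ldots,J_k)$ is a uniform tuple of distinct ages in the block.

Put $E_a=F_a-H$. This signed measure has expectation zero and total variation norm at most $2h\Delta$. Telescoping twice gives

$$\begin{aligned}
\bigotimes_{a=1}^kF_a-H^{\otimes k}
={}&\sum_aH^{\otimes(a-1)}\otimes E_a\otimes H^{\otimes(k-a)}\\
&+\sum_{a<c}H^{\otimes(a-1)}\otimes E_a\otimes H^{\otimes(c-a-1)}\otimes E_c\otimes\bigotimes_{j>c}F_j.
\end{aligned}$$

The first sum has expectation zero. Each term of the second has norm at most $(2h\Delta)^2$. The total variation distance between the real and ideal laws is therefore at most

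$$\frac12\binom k2(2h\Delta)^2\le h^4\Delta^2.$$

**Conclusion.** There are at most $3W/h$ blocks. So the output of `EXTRACT` is within total variation distance $3W(h^3\Delta^2+e^{-\gamma^2h/6})$ of true batches. Run any batch algorithm on it. Costs lie in $[0,1]$ and $G_0=D_0$, so the lemma follows. ∎

## B Appendix: Proof of Lemma 3.2

**The stream.** Let $P_0=G_0$. If $u$ is the $j$th age of segment $i\le K$, put

$$P_u=(1-j/\ell_i)\,G_{i-1}+(j/\ell_i)\,G_i.$$

On the last segment put $P_u=G_K$. Each step of this path has length at most $\Delta g_i/\ell_i\le\rho\Delta$.

Define $D_u=(1-u/N)P_u+(u/N)G_*$ for $u\le N$, and $D_u=G_*$ afterwards. These distributions lie in $\mathcal P$ and start at $D_0=G_0$. They form a stream of rate at most $\rho\Delta+1/N$. Moreover,

$$\rho N\ge\sum_{i\le K}g_i+\frac{g_{K+1}}2=W-\frac{b_K}4+\frac{b_{K+1}}4\ge\frac{W^+}4.$$

Hence the rate is at most $\rho(\Delta+4/W^+)$.

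**Unlimited batches.** Suppose first that no batch can run out. Then `REPLAY` outputs independent examples. Outside the first segment, the example at age $u$ has law exactly $D_u$. In the first segment the algorithm uses $G_1$ in place of $P_u$. The total variation error this causes is at most

$$\sum_{j=1}^{\ell_1}\Big(1-\frac j{\ell_1}\Big)\Delta g_1=\frac{(\ell_1-1)\Delta g_1}2\le\frac{\Delta g_1^2}{2\rho}\le\frac{\Delta b_1^2}{8\kappa}.$$

**Running out.** A segment $i$ with $2\le i\le K$ makes, in expectation, $(\ell_i+1)/2$ requests to batch $i$ and $(\ell_i-1)/2$ requests to batch $i-1$. The first segment makes $\ell_1$ requests to batch 1, and the last makes $\ell_{K+1}$ requests to batch $K$.

With the convention $b_0=b_1$, the expected number of requests to any batch $i$ is therefore at most

$$\frac{b_{i-1}+2b_i+b_{i+1}}{4\rho}+2\le\frac{b_i}{1+2\gamma}+2\le\frac{b_i}{1+\gamma}.$$

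The first inequality is admissibility, and the second uses $b_i\ge12/\gamma$. Requests at different ages are independent. By (A.1), batch $i$ runs out with probability at most $e^{-\gamma^2b_i/6}$.

Thus the output of `REPLAY` is within total variation distance $\Delta b_1^2/(8\kappa)+\sum_{i\le K}e^{-\gamma^2b_i/6}$ of a stream of the stated rate with current distribution $G_0$. Running any stream algorithm on it proves the lemma. ∎
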